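\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\pmin}{\pi_{\min}}

\title[Deep divergences under finite-state models]{Sharp sequence length bounds for a deep divergence under finite-state Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lineages that separated in quick succession long ago leave little evidence of their branching order in present-day sequences. Fischer and Steel quantified this for a four-taxon tree whose terminal edges are $p$ times as long as its interior edge. They proved that order $p^2$ sites are needed under the symmetric two-state model, whatever the substitution rate, and conjectured the same for all stationary reversible finite-state processes. We prove this conjecture, without assuming reversibility. We also determine the least sequence length over all processes on $r$ states, up to a factor depending only on $r$. For error probability $\epsilon$, it is of order $p^2\log(1/\epsilon)$ for reversible processes on at most five states, so a single bound covers every time-reversible model of DNA. From six states onwards the exponent of $p$ drops to exactly $3/2$. Without reversibility, the exponent is $2$ for at most three states and $4/3$ for four or more. We find the sharp dependence on the frequency of the rarest state as well, and we extend the lower bounds to larger trees and to arbitrary variation of the process across sites.
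\end{abstract}

\maketitle

\section{Introduction}

An interior edge of an evolutionary tree can be detected only through the substitutions that occurred on it. When the edge is short these are few, and when it lies deep in the past they are easily erased or imitated by later substitutions. Choosing a faster gene eases the first difficulty and aggravates the second. This trade-off has been studied by simulation and by approximate analyses of signal and noise \cite{su, townsend, tst, yang}, and simulation has also been used to weigh the substitution rate against the number of character states \cite{simmons}.

Fischer and Steel \cite{fs} showed that there is a limit to what any choice of rate can achieve. They considered four taxa, an interior edge of length $x$ and terminal edges of length $px$. Their main theorem states that, under the symmetric two-state model, a method with error probability at most $\epsilon$ needs $k\geq \frac12(1-\frac32\epsilon)^2p^2$ sites, for every $x$. They showed that maximum parsimony attains the order $p^2$, and that order $p$ is enough for a model with infinitely many states. They conjectured that the two-state results hold, with other constants, for all stationary reversible finite-state processes.

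For such processes, earlier bounds involve absolute branch lengths. Theorem 5.2 of \cite{fs} gives $k\geq Ce^{cL}/x^2$ when the terminal edges have length at least $L\geq l_0>0$. Martyn and Steel \cite{ms} obtained a bound of the same form when just one terminal edge is long and the others are bounded away from zero. These results imply quadratic growth for a fixed rate matrix as long as $px\geq l_0$, but their constants depend on both the matrix and $l_0$. The restriction on $px$ is a real one. Steel and Leuenberger \cite{sl} proved that, in the two-state model, the rate that best separates the tree from a star (in the Kullback--Leibler sense) tends to zero as the interior edge shrinks. The dependence on the rate matrix leaves a further question: could characters of a well-chosen kind resolve the tree with far fewer than $p^2$ sites?

Here we prove the conjecture and answer this question. Consider all stationary processes on $r$ states in which each state has equilibrium frequency at least $\delta$, where $0\leq\delta\leq 1/r$. Minimise the required sequence length over the process, the rate and the reconstruction method. Up to a factor depending only on $r$, the minimum is $\log(1/\epsilon)$ times the entry in the following table.
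\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Processes & States & Sequence length\\
\hline
reversible & $2\leq r\leq 5$ & $p^2$\\
reversible & $r\geq 6$ & $p^{3/2}+\delta^{1/3}p^2$\\
all stationary & $2\leq r\leq 3$ & $p^2$\\
all stationary & $r\geq 4$ & $p^{4/3}+\delta^{1/2}p^2$\\
\hline
\end{tabular}
\end{center}
Thus every individual process obeys the quadratic law, but the law holds uniformly over processes only when there are few states. Nucleotides lie between the two thresholds: the law is uniform over the general time-reversible (GTR) models, and not over all four-state models.

As in \cite{fs, ms, ss}, the lower bounds come from an estimate of Hellinger distance. To make this estimate independent of the rate matrix, we combine standard facts about hitting times with the `steepest increase' property of phase-type densities, due to O'Cinneide \cite{oc} and Yao \cite{yao}. The upper bounds come from two explicit processes with rare, short-lived states.

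\section{Preliminaries}

By a {\em process} we mean an irreducible continuous-time Markov chain on $r\geq2$ states. We write $Q$ for its rate matrix, $P_t=e^{tQ}$ for the transition matrix on an edge of length $t$, $\pi$ for the stationary distribution, and $\pmin=\min_a\pi_a$. The process is {\em reversible} if $\pi_aQ(a,b)=\pi_bQ(b,a)$ for all $a,b$.

Let $\T_1=12|34$, $\T_2=13|24$ and $\T_3=14|23$. Each tree has an interior edge of length $x>0$ and terminal edges of length $px$, where $p\geq1$. The root is the midpoint of the interior edge, as a molecular clock requires, and its state has distribution $\pi$. For a reversible process the position of the root is immaterial. Until Section~\ref{extend}, the data are $k$ i.i.d.\ sites. A method is {\em $\epsilon$-accurate} if it returns the generating tree with probability at least $1-\epsilon$ for each of the three trees. It may be randomised, and it may know $Q$, $x$ and $p$. Throughout, $0<\epsilon\leq\frac13$.

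We do not normalise $Q$, since converting lengths to expected numbers of substitutions leaves $p$ unchanged. Replacing $Q$ by $pxQ$, we assume in all proofs that
\[
\text{the terminal edges have length } 1, \quad\text{and}\quad x=1/p.
\]
We put $n=r-1$. The notation $X\lesssim Y$ (or $Y\gtrsim X$) means $X\leq CY$ for a positive constant $C$ that depends only on $r$.

The states at the two ends of the interior edge have the symmetric joint distribution
\begin{equation}\label{J}
J(u,v)=\sum_z\pi_zP_{x/2}(z,u)P_{x/2}(z,v),
\end{equation}
which equals $\pi_uP_x(u,v)$ in the reversible case. Given a site pattern $s=s_1s_2s_3s_4$, put $f_i(u)=P_1(u,s_i)\in(0,1]$. The probabilities of $s$ on $\T_1$ and on $\T_2$ are, respectively,
\begin{align*}
\mu_s&=\sum_{u,v}J(u,v)f_1(u)f_2(u)f_3(v)f_4(v),\\
\nu_s&=\sum_{u,v}J(u,v)f_1(u)f_3(u)f_2(v)f_4(v).
\end{align*}
Let $W_{ij}(u,v)=f_i(u)f_j(v)-f_i(v)f_j(u)$. Expanding the product below and using the symmetry of $J$ gives
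\begin{equation}\label{det}
\mu_s-\nu_s=\sum_{\{u,v\}}J(u,v)\,W_{14}(u,v)\,W_{23}(u,v),
\end{equation}
where the sum is over unordered pairs of distinct states.

\section{Lower bounds}\label{lower}

Our lower bounds are as follows.

\begin{theorem}\label{main}
For each $r\geq 2$ there is a constant $c_r>0$ with the following property. Let $k$ sites evolve under any $r$-state process with $\pmin\geq\delta\geq0$. Then, for all $x>0$ and $p\geq1$, every $\epsilon$-accurate method requires
\[
k\geq c_r\,K\log(1/\epsilon),
\]
where we may take:
\begin{itemize}
\item[(i)] $K=p^2$, if $r\leq3$, or if the process is reversible and $r\leq5$;
\item[(ii)] $K=p^{3/2}+\delta^{1/3}p^2$, if the process is reversible;
\item[(iii)] $K=p^{4/3}+\delta^{1/2}p^2$, in all cases.
\end{itemize}
\end{theorem}

The proof needs five lemmas. The first reduces the problem to comparing $\mu$ with $\nu$, and the next two concern an arbitrary finite chain. The last two bound the difference $|\mu_s-\nu_s|$ from above, and the probability $\mu_s$ from below, in terms of the same quantity.

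The {\em affinity} of two distributions is $\rho(\mu,\nu)=\sum_s\sqrt{\mu_s\nu_s}$. It is multiplicative over independent observations, and the squared Hellinger distance satisfies
\begin{equation}\label{hell}
d_H^2(\mu,\nu)=2(1-\rho(\mu,\nu))=\sum_s(\sqrt{\mu_s}-\sqrt{\nu_s})^2\leq\sum_s\frac{(\mu_s-\nu_s)^2}{\mu_s+\nu_s}.
\end{equation}
The following is a form of Le Cam's inequality (see \cite[Section 2.4]{tsy}).

\begin{lemma}\label{test}
Let $\rho_*$ be the affinity between the distributions of the whole data set on $\T_1$ and on $\T_2$. If an $\epsilon$-accurate method exists, then $\log(1/\rho_*)\geq\frac1{20}\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
The total variation distance between the two distributions is at least $1-2\epsilon$. By the Cauchy--Schwarz inequality it is at most $\sqrt{1-\rho_*^2}$. Hence $\rho_*^2\leq4\epsilon(1-\epsilon)$, and this is at most $\epsilon^{1/10}$ for $\epsilon\leq\frac13$.
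\end{proof}

We use the following published result, conjectured by O'Cinneide \cite{oc} and proved by Yao \cite{yao} (see also \cite{he}).

\medskip
\noindent{\bf Steepest increase property.} {\em If $f$ is the density of the time to absorption of a continuous-time Markov chain with $r$ transient states and one absorbing state, then $f(t)/t^{r-1}$ is non-increasing for $t>0$.}
\medskip

Define the stochastic matrix
\[
R=\int_0^\infty ne^{-nt}P_t\,dt,
\]
which satisfies $\pi R=\pi$. Call a function $f\geq0$ on the states {\em excessive} if $P_tf\leq e^{nt}f$ for all $t\geq0$.

\begin{lemma}\label{regular}
For any state $b$, the function $f=P_1(\cdot,b)$ is excessive, and $Rf\geq\frac1{10}f^{3/2}$.
\end{lemma}
\begin{proof}
Start the chain at $a$, and add an absorbing state that is entered from $b$ at rate $\eta$. The absorption time has density $\eta\, e^{t(Q-\eta D)}(a,b)$, where $D$ has a $1$ in position $(b,b)$ and zeros elsewhere. Applying the steepest increase property, dividing by $\eta$ and letting $\eta\to0$ shows that $P_t(a,b)/t^n$ is non-increasing. So $P_{1+t}\leq(1+t)^nP_1\leq e^{nt}P_1$ entrywise, which is the first claim.

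It also follows that $QP_t\leq(n/t)P_t$ entrywise. The rows of $QP_t$ sum to zero, so each has $\ell^1$ norm at most $2n/t$. For $t\geq1$, the rows of $Q^2P_t=(QP_{t/2})^2$ therefore have norm at most $16n^2$, and they too sum to zero. Thus $F(t)=P_t(a,b)$ satisfies $F''\leq8n^2$ on $[1,\infty)$, and
\[
0\leq F(t+\tau)\leq F(t)+\tau F'(t)+4n^2\tau^2\qquad(t\geq1,\ \tau>0).
\]
Taking $\tau=\sqrt{F(t)}/(2n)$ gives $F'\geq-4n\sqrt F$, that is, $(\sqrt F)'\geq-2n$. Put $m=F(1)=f(a)\leq 1$. Substituting $\xi=nt$, we obtain
\[
Rf(a)=\int_0^\infty ne^{-nt}F(1+t)\,dt\geq e^{-1/2}\int_0^{\sqrt m/2}(\sqrt m-2\xi)^2\,d\xi=\frac{m^{3/2}}{6\sqrt e},
\]
and $6\sqrt e<10$.
\end{proof}

Let $\tau_u\geq 0$ be the first time at which the chain is in state $u$, and put
\[
\phi(z,u)=\EE_z[e^{-n\tau_u}],\qquad w_u=\sum_z\pi_z\phi(z,u),\qquad\theta(u,v)=\phi(u,v)\phi(v,u).
\]
These numbers lie in $(0,1]$, and $\phi(u,u)=1$. Informally, $w_u$ is the chance that a lineage visits $u$ along a terminal edge. It can be far larger than $\pi_u$ if visits to $u$ are brief. We regard $\phi$ as a matrix. Parts (1)--(3) of the next lemma are standard.

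\begin{lemma}\label{hit}\mbox{}
\begin{enumerate}
\item $R(z,u)=\phi(z,u)R(u,u)$ and $\pi_u=w_uR(u,u)$.
\item The columns of $R$ and of $\phi$ are excessive, and every excessive $f$ satisfies $f(z)\geq\phi(z,u)f(u)$.
\item If the process is reversible, then $\pi_a\phi(a,u)=w_uR(u,a)$ and $w_u\phi(u,v)=w_v\phi(v,u)$.
\item If $0\leq t\leq1/n$, then $(P_t\phi)(u,u)\geq e^{nt}-2nt\,w_u/\pi_u$, and
\[
\pi_uP_t(u,v)\,(1-\theta(u,v))\leq2nt\,w_u\phi(u,v).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first identity in (1) is the strong Markov property at $\tau_u$. Averaging it over $z$ with respect to $\pi$ gives the second. Next,
\begin{equation}\label{PR}
P_tR=e^{nt}\Bigl(R-\int_0^tne^{-n\xi}P_\xi\,d\xi\Bigr),
\end{equation}
so the columns of $R$ are excessive, and by (1) so are those of $\phi$. If $f$ is excessive and $X_t$ denotes the chain, then $e^{-nt}f(X_t)$ is a non-negative supermartingale. Stopping it at $\tau_u$ completes (2). For (3), divide $\pi_aR(a,u)=\pi_uR(u,a)$ by $R(u,u)$ to get the first identity. Then put $a=v$ and divide by $R(v,v)$ to get the second.

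For (4), Eqn.~(\ref{PR}) gives $(P_tR)(u,u)\geq e^{nt}R(u,u)-(e^{nt}-1)$. Since $e^{nt}-1\leq2nt$, division by $R(u,u)=\pi_u/w_u$ yields the first inequality. Now let $\psi(z)=\phi(z,v)-\phi(z,u)\phi(u,v)$. By (2) we have $\psi\geq0$, and $\psi(v)=1-\theta(u,v)$. Therefore
\[
P_t(u,v)(1-\theta(u,v))\leq P_t\psi(u)\leq e^{nt}\phi(u,v)-\Bigl(e^{nt}-\frac{2nt\,w_u}{\pi_u}\Bigr)\phi(u,v),
\]
which is the second inequality.
\end{proof}

In the next two lemmas the pattern $s$ is fixed, and we assume $x\leq1/n$.

\begin{lemma}\label{signal}
There are states $z,u,v$ and $y_1,\ldots,y_4$, with $u\neq v$ and $\{y_1,y_4\}=\{y_2,y_3\}=\{u,v\}$, such that
\[
|\mu_s-\nu_s|\lesssim xA,\qquad\text{where }A=w_z\,\phi(z,u)\,\phi(z,v)\prod_{i=1}^4f_i(y_i).
\]
For a reversible process, $z$ may be taken to be either $u$ or $v$, and both choices give the same value of $A$.
\end{lemma}
\begin{proof}
Let $\{u,v\}$ index a term of largest absolute value in (\ref{det}). By Lemmas~\ref{regular} and \ref{hit}(2), each of $f_i(u)f_j(v)$ and $f_i(v)f_j(u)$ is at least $\theta(u,v)$ times the other. So $|W_{ij}(u,v)|$ is at most $1-\theta(u,v)$ times the larger of them. Choose the $y_i$ to select the larger products in $W_{14}$ and $W_{23}$. Then
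\[
|\mu_s-\nu_s|\leq r^2J(u,v)(1-\theta(u,v))\prod_if_i(y_i).
\]
In the reversible case $J(u,v)=\pi_uP_x(u,v)$, and parts (4) and (3) of Lemma~\ref{hit} finish the proof.

In general, let $z$ index a largest term in (\ref{J}). Lemma~\ref{hit}(2) gives $\theta(u,v)\geq\theta(z,u)\theta(z,v)$, so $J(u,v)(1-\theta(u,v))$ is at most
\[
r\,\pi_zP_{x/2}(z,u)P_{x/2}(z,v)\bigl[(1-\theta(z,u))+(1-\theta(z,v))\bigr].
\]
By Lemma~\ref{hit}(4), $\pi_zP_{x/2}(z,u)(1-\theta(z,u))\leq nx\,w_z\phi(z,u)$. Also $P_{x/2}(z,v)\leq(P_{x/2}\phi)(z,v)\leq e\,\phi(z,v)$. This bounds the first summand, and the second is bounded in the same way with $u$ and $v$ exchanged.
\end{proof}

Fix such states, and write $m_i=f_i(y_i)$. For a reversible process, take $z=y_i$ for an index $i$ at which $m_i$ is largest. Put $w=w_z$, and let $\gamma=0,1,2$ in cases (i), (ii), (iii) of Theorem~\ref{main}, respectively. The thresholds in the number of states arise in the next lemma.

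\begin{lemma}\label{noise}\mbox{}
\begin{enumerate}
\item If $\pi_z\geq2nxw$, then $\mu_s\geq\pi_zA^2/(16w^2)$.
\item $\mu_s\gtrsim w^\gamma A^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g_i=\phi(z,y_i)m_i$, $M=\prod_im_i$ and $G=\prod_ig_i$. Then
\[
A^2=w^2GM,
\]
and the product of any subcollection of the $m_i$ lies between $M$ and $1$. By Lemma~\ref{hit}(2), for every state $a$,
\begin{equation}\label{via}
f_i(a)\geq\phi(a,z)f_i(z)\geq\phi(a,z)\,g_i.
\end{equation}

{\em Part (1), and part (2) for $\gamma=2$.} From (\ref{J}), (\ref{via}) and Jensen's inequality,
\[
\mu_s\geq G\sum_c\pi_c\Bigl(\sum_aP_{x/2}(c,a)\phi(a,z)^2\Bigr)^2\geq G\sum_c\pi_c\bigl[(P_{x/2}\phi)(c,z)\bigr]^4.
\]
If $\pi_z\geq2nxw$, then $(P_{x/2}\phi)(z,z)\geq\frac12$ by Lemma~\ref{hit}(4). The term $c=z$ then gives $\mu_s\geq\pi_zG/16$, which implies (1). In any case $\sum_c\pi_c(P_{x/2}\phi)(c,z)=w$ by stationarity, so a second use of Jensen's inequality gives $\mu_s\geq w^4G\geq w^2A^2$.

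{\em Anchors.} For the other cases we use a single ancestral state. By (\ref{J}) and Jensen's inequality, $J(a,a)\geq\pi_a^2$. Hence, for every $a$,
\begin{equation}\label{single}
\mu_s\geq\pi_a^2f_1(a)f_2(a)f_3(a)f_4(a);\qquad\text{in particular, }\mu_s\geq\pi_z^2G.
\end{equation}
By Lemma~\ref{regular}, for each leaf $i$ we can fix a state $a_i$, its {\em anchor}, with
\begin{equation}\label{anchor}
R(y_i,a_i)f_i(a_i)\geq m_i^{3/2}/(10r).
\end{equation}
This choice does not involve $z$. Since $R(z,a_i)\geq\phi(z,y_i)R(y_i,a_i)$, we have
\begin{equation}\label{anchor2}
f_i(a_i)\geq R(z,a_i)f_i(a_i)\gtrsim g_i\sqrt{m_i}.
\end{equation}

{\em Part (2) for $\gamma=1$.} Let $i$ be the index used to choose $z$, so that $g_i=m_i$ and $m_i^4\geq M$. Put $a=a_i$. Apply (\ref{single}), using (\ref{via}) at the other three leaves, and then Lemma~\ref{hit}(3) and (\ref{anchor2}):
\begin{align*}
\mu_s&\geq\pi_a^2\phi(a,z)^3f_i(a)\frac G{m_i}\geq\bigl[\pi_a\phi(a,z)f_i(a)\bigr]^3\frac G{m_i}\\
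&=\bigl[wR(z,a)f_i(a)\bigr]^3\frac G{m_i}\gtrsim w^3m_i^{7/2}G\geq w^3MG=wA^2.
\end{align*}

{\em Two sufficient conditions.} We claim that $\mu_s\gtrsim A^2$ whenever one of the following holds:
\begin{itemize}
\item[(a)] some anchor equals $z$;
\item[(b)] two leaves $i\neq j$ have the same anchor $a$, and $\pi_a\phi(a,z)\geq\frac13wR(z,a)$.
\end{itemize}
If $a_i=z$, then (\ref{anchor}) and Lemma~\ref{hit}(1),(2) give
\[
m_i^{3/2}\lesssim R(z,z)\phi(y_i,z)f_i(z)\leq R(z,z)\,m_i.
\]
So $\pi_z=wR(z,z)\gtrsim w\sqrt{m_i}$, and $\mu_s\geq\pi_z^2G\gtrsim w^2m_iG\geq A^2$. If (b) holds, then (\ref{single}), (\ref{via}) and (\ref{anchor2}) give
\[
\mu_s\geq\pi_a^2\phi(a,z)^2\,\frac{f_i(a)f_j(a)}{g_ig_j}\,G\gtrsim w^2\sqrt{m_im_j}\,G\geq A^2.
\]

{\em Part (2) for $\gamma=0$: reversible processes with $r\leq5$.} The proof of (a) applies with either $u$ or $v$ in the role of $z$, and $A$ is the same for both. So we may suppose that no anchor is $u$ or $v$. At most three states are then available for the four anchors, and two anchors coincide. By Lemma~\ref{hit}(3), condition (b) holds.

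{\em Part (2) for $\gamma=0$: $r\leq3$.} Two-state processes are reversible, so let $r=3$. By the definition of $w$, some state $a$ has $\pi_a\phi(a,z)\geq w/3$. If $a=z$, then $\mu_s\geq\pi_z^2G\geq A^2/9$. Otherwise, call the third state $b$. In view of (a) and (b), we may suppose that no anchor is $z$ and at most one is $a$. So there is a leaf $l$ with $a_l\in\{a,b\}$ such that $a_i=b$ for all $i\neq l$.

Put $\beta=R(z,b)$ and $\sigma=1-R(b,b)=R(b,a)+R(b,z)$. From $\pi R=\pi$ and Lemma~\ref{hit}(2),
\[
\pi_b\sigma\geq\pi_aR(a,b)\geq\pi_a\phi(a,z)\beta\geq w\beta/3.
\]
As $\sigma,\beta\leq1$, it follows that $\pi_b^2\sigma\geq w^2\beta^3/9$. We also have $f_l(b)\gtrsim\sigma g_l\sqrt{m_l}$. If $a_l=b$, this is immediate from (\ref{anchor2}). If $a_l=a$, it follows from
\[
2f_l(b)\geq\phi(b,a)f_l(a)+\phi(b,z)f_l(z),
\]
because $\phi\geq R$ entrywise, $f_l(a)\gtrsim g_l\sqrt{m_l}$ and $f_l(z)\geq g_l$. Now (\ref{single}) at $b$, together with (\ref{anchor2}), gives
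\[
\mu_s\gtrsim w^2g_l\sqrt{m_l}\prod_{i\neq l}\bigl(\beta f_i(b)\bigr)\gtrsim w^2G\sqrt M\geq A^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first show that $d_H^2(\mu,\nu)\lesssim1/K$. If $p<n$, this holds because $d_H^2\leq2$ and $K\leq2n^2$. So let $x=1/p\leq1/n$, fix a pattern $s$, and put $H_s=(\mu_s-\nu_s)^2/(\mu_s+\nu_s)$. We have three bounds:
\begin{equation}\label{three}
H_s\lesssim xw,\qquad H_s\lesssim x^2w^{-\gamma},\qquad H_s\lesssim x^2w^2/\pi_z.
\end{equation}
The first holds because $H_s\leq|\mu_s-\nu_s|\lesssim xA$ and $A\leq w$. Lemma~\ref{signal} also gives $H_s\lesssim x^2A^2/\mu_s$. Hence Lemma~\ref{noise} yields the second bound, and the third when $\pi_z\geq2nxw$. When $\pi_z<2nxw$, the third follows from the first.

We now eliminate $w$ by taking weighted geometric means in (\ref{three}):
\begin{align*}
H_s&\lesssim(xw)^{\frac\gamma{\gamma+1}}(x^2w^{-\gamma})^{\frac1{\gamma+1}}=p^{-\frac{\gamma+2}{\gamma+1}},\\
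H_s&\lesssim(x^2w^2/\pi_z)^{\frac\gamma{\gamma+2}}(x^2w^{-\gamma})^{\frac2{\gamma+2}}=\pi_z^{-\frac\gamma{\gamma+2}}p^{-2}.
\end{align*}
As $\pi_z\geq\delta$, these give $H_s\lesssim1/K$ for each of $\gamma=0,1,2$. Summing over the $r^4$ patterns in (\ref{hell}) gives $d_H^2\lesssim1/K$.

Next, take a state $a$ with $\pi_a\geq1/r$. Jensen's inequality gives $\mu_{aaaa}=\nu_{aaaa}\geq\pi_a^4$, so $\rho=\rho(\mu,\nu)\geq r^{-4}$. Therefore
\begin{equation}\label{persite}
\log(1/\rho)\leq(1-\rho)/\rho\leq B_r/K
\end{equation}
for a constant $B_r$ depending only on $r$. For $k$ sites we have $\rho_*=\rho^k$, and Lemma~\ref{test} proves the theorem with $c_r=1/(20B_r)$.
\end{proof}

\section{Upper bounds: the performance of pattern counting}\label{upper}

Each bound of Theorem~\ref{main} is attained by a method that simply counts certain site patterns. One such method is maximum parsimony (MP), which returns the tree on which the data can be explained with the fewest substitutions.

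\begin{theorem}\label{sharp}
For each $r\geq2$ there is a constant $C_r$ such that the following hold for all $p\geq1$ and $0\leq\delta\leq1/r$.
\begin{itemize}
\item[(i)] For every $r$-state process there is an $x$ for which MP is $\epsilon$-accurate whenever $k\geq C_r\,\pmin^{-2}\,p^2\log(1/\epsilon)$.
\item[(ii)] If $r\geq6$, there are a reversible $r$-state process with $\pmin\geq\delta$, a value of $x$, and a method that is $\epsilon$-accurate whenever
\[k\geq C_r(p^{3/2}+\delta^{1/3}p^2)\log(1/\epsilon).\]
\item[(iii)] If $r\geq4$, there are an $r$-state process with $\pmin\geq\delta$, a value of $x$, and a method that is $\epsilon$-accurate whenever
\[k\geq C_r(p^{4/3}+\delta^{1/2}p^2)\log(1/\epsilon).\]
\end{itemize}
\end{theorem}

Before the proof, we analyse counting methods in general and then construct the two processes. Let $E=E_1$ be a set of patterns that is invariant under the eight leaf permutations preserving $\T_1$. For $i=2,3$, let $E_i$ be its image under a permutation taking $\T_1$ to $\T_i$, and suppose that the three sets are disjoint. The {\em counting method for $E$} returns a tree $\T_i$ for which the number $N_i$ of sites with pattern in $E_i$ is largest.

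\begin{lemma}\label{count}
If $\mu(E)>\nu(E)$, the counting method for $E$ is $\epsilon$-accurate whenever
\[
k\geq\frac{4\mu(E)}{(\mu(E)-\nu(E))^2}\log(2/\epsilon).
\]
\end{lemma}
\begin{proof}
By symmetry, we may suppose that $\T_1$ generates the data. Then $E_1$ has probability $\alpha=\mu(E)$, while $E_2$ and $E_3$ each have probability $\beta=\nu(E)>0$. For $j=2,3$, Markov's inequality gives
\[
\PP(N_j\geq N_1)\leq\EE\bigl[(\alpha/\beta)^{(N_j-N_1)/2}\bigr]=\bigl(1-(\sqrt\alpha-\sqrt\beta)^2\bigr)^k\leq e^{-k(\alpha-\beta)^2/(4\alpha)}.
\]
Adding the two bounds proves the lemma.
\end{proof}

We will repeatedly use one simple fact. If every state is left at total rate at most $q$, then counting only paths with no jump, or with one jump, gives
\begin{equation}\label{jump}
P_t(a,a)\geq e^{-qt},\qquad P_t(a,b)\geq tQ(a,b)e^{-qt}\quad(a\neq b).
\end{equation}

The proof of Lemma~\ref{noise} shows where to look for a reversible example: it needs two short-lived states $u,v$ and four distinct anchors.

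\begin{lemma}\label{examples}
There are absolute constants $\eta_0\in(0,1)$ and $C$ with the following property. Let $\gamma\in\{1,2\}$ and $0<\eta\leq\eta_0$. Then there is a process with $\pmin\geq\eta^{\gamma+2}/6$ such that, for $p\geq\eta^{-(\gamma+1)}$ and $x=1/p$, a counting method is $\epsilon$-accurate whenever $k\geq C\eta^\gamma p^2\log(1/\epsilon)$. For $\gamma=1$ the process is reversible and has six states. For $\gamma=2$ it has four states.
\end{lemma}
\begin{proof}
Put $\lambda=\eta^{-(\gamma+1)}$, so that $\lambda x\leq1$ and $\eta x\leq\eta^{\gamma+2}$. By Lemma~\ref{count}, it is enough to find a process and a set $E$ with
\begin{equation}\label{goal}
\mu(E)\lesssim\eta^{\gamma+2}\qquad\text{and}\qquad\mu(E)-\nu(E)\gtrsim\eta x.
\end{equation}

{\em The case $\gamma=1$.} Take four common states $a,b,c,d$ and two rare states $h,h'$. The transitions are
\begin{align*}
&a\to h,\quad b\to h,\quad c\to h',\quad d\to h'&&\text{each at rate }\eta,\\
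&h\to a,\,b,\,h',\qquad h'\to c,\,d,\,h&&\text{each at rate }\lambda.
\end{align*}
The process is reversible. Each common state has frequency $1/(4+2\eta^3)$, and each rare state has frequency $\eta^3/(4+2\eta^3)$. Let $s=abcd$, and let $E$ consist of its eight images under the symmetries of $\T_1$. The sets $E_i$ are disjoint. Since exchanging $c$ and $d$ preserves $Q$, we have $\nu(E)=8\nu_s$, as well as $\mu(E)=8\mu_s$.

The root state is rare with probability at most $\eta^3$. The probability that it is common and that a substitution occurs on the interior edge is at most $\eta x\leq\eta^3$. Otherwise the whole interior edge carries one common state, and $s$ requires substitutions on three specified terminal edges, which has probability at most $\eta^3$. Hence $\mu_s\leq3\eta^3$.

Now consider (\ref{det}). Starting from $h$, the first common state reached is $a,b,c,d$ with probabilities $\frac38,\frac38,\frac18,\frac18$. Starting from $h'$, the probabilities are $\frac18,\frac18,\frac38,\frac38$. As $\eta\to0$, the probability that this state is reached before time $1$, and kept until time $1$, tends to $1$. So $W_{14}(h,h')$ and $W_{23}(h,h')$, which depend only on $\eta$, both tend to $\frac9{64}-\frac1{64}=\frac18$. They exceed $\frac1{10}$ if $\eta_0$ is small. By (\ref{jump}),
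\[
J(h,h')=\pi_hP_x(h,h')\geq\tfrac16\eta^3\lambda x\,e^{-3}=\eta x/(6e^3).
\]
Each of the other $14$ pairs $\{u,v\}$ contains a common state, say $u$, so $J(u,v)\leq\eta x$. One of the sets $\{s_1,s_4\}$ and $\{s_2,s_3\}$ omits $u$. The corresponding two values $f_i(u)$ are at most $\eta$, so the corresponding factor $W$ has absolute value at most $\eta$. The other factor has absolute value at most $1$. Thus
\[
\mu_s-\nu_s\geq\Bigl(\frac1{600e^3}-14\eta\Bigr)\eta x,
\]
and (\ref{goal}) holds if $\eta_0$ is small enough.

{\em The case $\gamma=2$.} Take states $a,b,o,h$, with transitions
\begin{align*}
&a\to o,\quad b\to o&&\text{each at rate }\eta,\\
&o\to h&&\text{at rate }2\eta,\\
&h\to a,\quad h\to b&&\text{each at rate }\lambda.
\end{align*}
The stationary distribution on $(a,b,o,h)$ is $(1,1,1,\eta^4)/(3+\eta^4)$. Let $s=aabb$ and $E=\{aabb,bbaa\}$, so that $\mu(E)=2\mu_s$ and $\nu(E)=2\nu_s$.

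The root state is $h$ with probability at most $\eta^4$. The probability that it is not $h$ and that a substitution occurs on the interior edge is at most $2\eta x\leq2\eta^4$. If the whole interior edge carries $o$, then $s$ requires a substitution on every terminal edge, which has probability at most $(2\eta)^4$. If it carries $a$, then two specified terminal edges must each contain a transition $a\to o$ followed by $o\to h$, which has probability at most $(2\eta^2)^2$. The same holds for $b$. Hence $\mu_s\leq19\eta^4$.

For this pattern $W_{14}=W_{23}$, so every term of (\ref{det}) is non-negative. As $\eta\to0$,
\[
W_{14}(a,h)=P_1(a,a)P_1(h,b)-P_1(h,a)P_1(a,b)\longrightarrow\tfrac12.
\]
By (\ref{J}) and (\ref{jump}), $J(a,h)\geq\pi_hP_{x/2}(h,a)P_{x/2}(h,h)\geq\eta x/(8e^2)$. Again (\ref{goal}) holds if $\eta_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
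(i) On four taxa, the only patterns whose parsimony score depends on the tree are those with two states, each occurring twice. So MP is the counting method for $E=\{aabb:a\neq b\}$. Choose $x$ so that, after rescaling the terminal edges to length $1$, the largest total rate of leaving a state is $\frac14$. Then $Q(a,b)\geq1/(4n)$ for some $a\neq b$, and (\ref{J}) and (\ref{jump}) give $J(a,b)\gtrsim\pi_a/p$. The diagonal entries of $P_1$ are at least $\frac34$, so the pattern $aabb$ has $W_{14}(a,b)=W_{23}(a,b)\geq\frac9{16}-\frac1{16}=\frac12$. For every pattern in $E$, all terms of (\ref{det}) are non-negative. Hence $\mu(E)-\nu(E)\gtrsim\pmin/p$, and Lemma~\ref{count} applies.

(ii), (iii) Take $\gamma=1$ or $\gamma=2$, respectively, and let
\[
\eta=\max\bigl\{p^{-1/(\gamma+1)},\ (6r\delta)^{1/(\gamma+2)}\bigr\}.
\]
Then $\eta^\gamma p^2\lesssim p^{(\gamma+2)/(\gamma+1)}+\delta^{\gamma/(\gamma+2)}p^2$, so it suffices to achieve a sequence length of order $\eta^\gamma p^2\log(1/\epsilon)$. If $\eta>\eta_0$, apply part (i) to the symmetric $r$-state process, which is reversible and has $\pmin=1/r$.

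If $\eta\leq\eta_0$, take the process of Lemma~\ref{examples}, and enlarge it to $r$ states by replacing $a$ with $m\leq r$ copies. Each copy inherits the rates out of $a$, each rate into $a$ is shared equally among the copies, and there are no transitions between copies. This preserves irreducibility, and reversibility when present. Each copy has frequency $\pi_a/m$, so $\pmin\geq\eta^{\gamma+2}/(6r)\geq\delta$. Identifying the copies recovers the original process, and we apply the method of Lemma~\ref{examples} to the data recoded in this way.
\end{proof}

\subsection{Remarks}
\begin{itemize}
\item Theorems~\ref{main} and \ref{sharp} together give the table in the Introduction. For its first and third rows, apply Theorem~\ref{sharp}(i) to the symmetric process.

\item For a fixed process, take $\delta=\pmin$ in Theorem~\ref{main}. Then order $p^2\log(1/\epsilon)$ sites are necessary at every rate, and by Theorem~\ref{sharp}(i) they suffice for MP at a suitable rate. This is the conjecture of \cite[Section 4.1]{fs}. It also shows that a process achieving subquadratic growth must vary with $p$, as ours do.

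\item The method for the six-state process uses only sites at which all four taxa have different states. Parsimony discards these sites.
\end{itemize}

\section{Lower bounds for heterogeneous sites and larger trees}\label{extend}

Because the constant in (\ref{persite}) does not depend on the rate matrix, the sites need not share one. We can also replace the four taxa by four clades, using the data-processing argument of \cite[Section 4.3]{ms}.

Consider a binary tree, rooted at the midpoint of an interior edge of length $x$, in which the four adjacent edges have lengths at least $px$, not necessarily equal. Let $\T_1,\T_2,\T_3$ now denote the three ways of pairing these four edges, each together with the subtree below it. Site $j$ evolves under its own $r$-state process $Q_j$, started from its stationary distribution, or else is invariable. The processes may be fixed, or drawn from any joint distribution that does not depend on the topology. Given the processes, the sites are independent.

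\begin{theorem}\label{mix}
Suppose that all the processes $Q_j$ have $\pmin\geq\delta$ and fall under the same case of Theorem~\ref{main}, and let $K$ be as in that case. Then every $\epsilon$-accurate method requires $k\geq c_rK\log(1/\epsilon)$, even if it is told the process at each site, the four subtrees and all branch lengths.
\end{theorem}
\begin{proof}
On each of the four adjacent edges, mark the point at distance $px$ from the interior edge. Let $Y$ consist of the list of processes together with the states of all sites at the four marked points. By the Markov property, the conditional distribution of the leaf sequences given $Y$ is the same for the three trees. An $\epsilon$-accurate method therefore yields a randomised $\epsilon$-accurate method based on $Y$.

Given the processes, the marked states at each site follow the four-taxon model of Section~\ref{lower}. By (\ref{persite}), each site has affinity at least $e^{-B_r/K}$; an invariable site has affinity $1$. The affinity for $Y$ is the expectation, over the processes, of the product of these $k$ affinities. So it is at least $e^{-kB_r/K}$, and Lemma~\ref{test} completes the proof.
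\end{proof}

In particular, there is an absolute constant $c>0$ such that $k\geq c\,p^2\log(1/\epsilon)$ for nucleotide data under every mixture of GTR models, with any distribution of rates across sites. The extension of the lower bounds to variable rates was raised at the end of \cite{fs}. Martyn and Steel \cite[Section 4.1]{ms} showed that such variation can remove the exponential dependence on terminal branch length. Theorem~\ref{mix} shows that it cannot remove the quadratic dependence on the ratio $p$.

\section{Concluding remarks}

For reversible nucleotide models, no choice of rates, base frequencies or exchangeabilities avoids the quadratic cost of a deep divergence. With more states, or without reversibility, that cost can be reduced, but only if some state becomes rare as $p$ grows, and never below order $p^{3/2}$ or $p^{4/3}$, respectively. Thus, for any fixed number of states, no stationary process matches the order $p$ found in \cite{fs} for homoplasy-free evolution. Our two extremal processes were designed to show that the bounds are sharp, and we do not propose them as models of real characters.

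We have not optimised the constants. For the symmetric two-state model and moderate $\epsilon$, the explicit constant of \cite{fs} is better than the one our argument gives. The true dependence on $r$ remains to be determined, and would be relevant for amino acid and codon data. It would also be interesting to know the uniform growth rates when only one of the four edges is long, as in \cite{ms}, or when a non-reversible process is rooted away from the midpoint of the interior edge.

\end{document}
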